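# Two production prices make rolling-horizon lot-sizing essentially quadratic, unless formula satisfiability can be sped up exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rolling horizon procedure solves the economic lot-sizing problem on a window of $W$ periods, implements the first lot, and moves the window. We ask how much work can be shared between windows. Assume that satisfiability of Boolean formulas with $\nu$ variables and size $m$ cannot be decided in $2^{(1-\delta)\nu}m^{O(1)}$ time for any $\delta>0$. Then the rolling schedule for $T$ periods cannot be computed in $O(T^{2-\varepsilon})$ time, even if the unit production cost takes only two values. With a single production price, the same assumption excludes $O(T^{3/2-\varepsilon})$ time, and a deterministic on-line algorithm attains the exponent $3/2$. The hard instances have $W$ of order $T$ and time-varying demands, set-up costs and holding costs. For algorithms that rely only on the Monge property of the arc lengths, we prove bounds of $\Omega(T^2)$ in general and $\Omega(T^{3/2})$ without speculative motives, with no complexity assumption.

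**Keywords:** Lot-sizing; Rolling horizon; Dynamic programming; Lower bounds

## 1. Introduction

The economic lot-sizing problem (ELS) of Wagner and Whitin [19] can be solved in $O(T\log T)$ time, where $T$ is the number of periods. Linear time suffices when there are no speculative motives to hold inventory [3,10,18]. Van Hoesel, Wagelmans and Moerman [17] derive these bounds from two geometric techniques. Their forward recursion solves all subproblems with a common first period, and their backward recursion solves all subproblems with a common last period. They also remark that a rolling horizon may be a reason to prefer the forward algorithm.

In a rolling horizon procedure, however, both ends of the horizon move. With windows of $W$ periods, a direct application of either recursion takes $O(TW\log W)$ time. The quality of rolling schedules has been studied extensively (see Baker [6] and Stadtler [15]). We are not aware of published lower bounds on the time needed to compute them.

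This paper determines how far the speed-ups of [17] extend to this setting. Table 1 lists the results.

*Table 1. Computing a rolling schedule, worst case over $W\le T$*

| | No speculative motives | General costs |
|---|---|---|
| Running time | $O(T^{3/2}\sqrt{\log T})$ (Theorem 11) | $O(T^2\log T)$ (from [17]) |
| Excluded under the hypothesis below | $O(T^{3/2-\varepsilon})$, even with one price (Theorem 5) | $O(T^{2-\varepsilon})$, even with two prices (Theorem 7) |
| Evaluations needed by matrix searching | $\Omega(T^{3/2})$ (Theorem 8) | $\Omega(T^2)$ (Theorem 8) |

Our main result is Theorem 7. For a single window, speculative motives cost at most a logarithmic factor. For a rolling horizon, under the hypothesis, one regular price and one discount price already make it essentially optimal to solve every window from scratch. The construction exploits the two phenomena of Examples 1 and 2 in [17]: the planning horizon theorem fails, and competing plans need not interleave.

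Theorems 5 and 7 are reductions. They become lower bounds under the following assumption.

**Hypothesis.** There is no $\delta>0$ such that satisfiability of AND/OR formulas with $\nu$ variables and $m$ occurrences of literals can be decided in $2^{(1-\delta)\nu}m^{O(1)}$ time.

Assumptions of this kind were introduced by Abboud et al. [2], who showed that a deterministic refutation would imply strong new lower bounds on formula size. Several better-known hypotheses, including the strong exponential time hypothesis, have recently been reported false (see [7, Section 1.3]). The hypothesis above is weaker than the strong exponential time hypothesis, since it concerns arbitrary formulas of up to exponential size. We know of no refutation of it. Theorem 8 does not use it.

The closest lower bounds known to us concern other problems. Künnemann et al. [13] give conditional bounds for one-dimensional dynamic programs with more general arc lengths. Axiotis and Tzamos [5] give an $\Omega(n^{3/2})$ bound for paths with a prescribed number of arcs in Monge networks.

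We borrow several ideas. Simulating a formula by routes in a grid follows Abboud and Bringmann [1]. Chinese remaindering was used in reductions of this type by Chen [8], and arithmetic progressions as a source of hardness by Dudek et al. [9]. We also use the perfect shuffle (cf. Stone [16]), path exchanges in Monge networks [4,20], and divide-and-conquer on non-crossing paths [11,14].

Section 2 presents two general construction techniques, and Section 3 applies them to rolling schedules. Section 4 contains the algorithm, and Section 5 some concluding remarks.

## 2. Techniques for constructing lot-sizing instances

Period $t$ has demand $d_t>0$, set-up cost $f_t\ge0$, unit production cost (price) $p_t\ge 0$ and unit holding cost $h_t\ge0$. Put
$$D_t=\sum_{\tau<t}d_\tau,\qquad r_t=p_t-\sum_{\tau<t}h_\tau .$$
There are *no speculative motives* if $r_t$ is non-increasing. This holds in particular when all prices are equal.

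The network of the instance has nodes $1,\dots,T+1$ and arcs $(u,v)$, $u<v$, of length
$$c(u,v)=f_u+r_u(D_v-D_u).$$
Zero-inventory plans for the periods $a,\dots,b-1$ correspond to paths from $a$ to $b$. Cost and length differ by an amount that depends only on $a$ and $b$. Adding a constant to all $r_t$, or to all $D_t$, does not affect which paths are shortest. We will use the identities
$$c(u,w)-c(u,v)-c(v,w)=(r_u-r_v)(D_w-D_v)-f_v, \tag{1}$$
$$c(u,v')+c(u',v)-c(u,v)-c(u',v')=(r_u-r_{u'})(D_{v'}-D_v). \tag{2}$$
The first gives the saving obtained by inserting a set-up in period $v$.

A *rolling schedule* for window length $W$ is a path from $1$ to $T+1$ in which every arc $(a,a')$ is the first arc of some shortest path from $a$ to $\min\{a+W,T+1\}$. The problem is to output any rolling schedule. Our lower bounds hold even when all data are given in advance.

### 2.1. From chains to lot-sizing instances

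A *chain* has variables $\xi_i\in\{0,\dots,U_i\}$ for $0\le i\le\ell$, and an objective
$$\Phi=\sum_{i=0}^{\ell}w_i(\xi_i)-\sum_{i=0}^{\ell-1}\eta_i(\xi_i)\,\xi_{i+1},$$
where the $w_i$ and $\eta_i$ are integer tables. We also set $\eta_\ell(x)=x$.

Create one period for every pair $(i,x)$ with $0\le x\le U_i$, in lexicographic order. The periods with the same $i$ form *layer* $i$. Let $T$ be the number of periods, let $G\ge1$ bound all $U_i$, $|w_i|$ and $|\eta_i|$, and take an integer $A\ge 8TG^2$. Define
$$D_{(i,x)}=iA+x,\qquad r_{(i,x)}=-2(i+1)A-\eta_i(x),$$
$$f_{(i,x)}=A^2+w_i(x)+\eta_i(x)(A-x)-2Ax. \tag{3}$$
The last period gets demand 1.

All demands are positive, and all set-up costs are at least $A^2-4GA\ge0$. If every $\eta_i$ is increasing, then $r_t$ is decreasing. We call a path *regular* if each of its arcs leads from a layer to the next one. Put $\Pi(i,x)=i^2A^2+2iAx$.

**Lemma 1.** *If $u$ and $v$ lie in layers $i<i'$, then every shortest path from $u$ to $v$ is regular. The regular path through the nodes $(k,\xi_k)$ has length*
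$$\sum_{k=i}^{i'-1}\big(w_k(\xi_k)-\eta_k(\xi_k)\xi_{k+1}\big)+\Pi(u)-\Pi(v).$$

**Proof.** By substitution, the arc from $(k,x)$ to $(k+\Delta,x')$ has length
$$\big[w_k(x)-\eta_k(x)x'\big]+(\Delta-1)A\big[(\Delta-1)A+2x'-\eta_k(x)\big]+\Pi(k,x)-\Pi(k+\Delta,x').$$
Along a path the $\Pi$-terms telescope, and the first terms add up to at most $2TG^2$ in absolute value. The second term vanishes if $\Delta=1$. Otherwise it is at least $A(A-3G)>4TG^2$. □

Thus a shortest path minimizes $\Phi$ over the variables strictly between its two end layers, with all other variables held fixed.

### 2.2. From formulas to chains

Let $F$ be a formula with binary AND and OR gates, $\nu$ variables, and $m$ leaves carrying literals. We may assume that $\nu$ is large. Fix a parameter $\theta\in\{2,3\}$. The chain is built in three steps.

*Step 1. The board.* A *board* is a square array whose cells are free, blocked, or labelled with a literal. A *route* goes from the upper left cell to the lower right cell by unit moves to the right or down, avoiding blocked cells.

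A leaf of $F$ is represented by a single labelled cell. Suppose that the inputs of a gate have boards $B_1$ and $B_2$, with sides $g_1$ and $g_2$.

- For AND, take side $g_1+g_2$. Put $B_1$ in the upper left corner and $B_2$ in the lower right corner. The cell to the right of the last cell of $B_1$ is free. All remaining cells are blocked.
- For OR, take side $g_1+g_2+1$. Put $B_1$ in the upper right corner and $B_2$ in the lower left corner. The remaining cells on the border are free, and the others are blocked.

**Lemma 2.** *The board of $F$ has side $g\le2m-1$. An assignment satisfies $F$ if and only if some route meets only true literals.*

**Proof.** In an AND board, a route traverses $B_1$ from its first to its last cell, passes the free cell, and traverses $B_2$. In an OR board, a route that starts to the right must follow the top row to the first cell of $B_1$. It can leave $B_1$ only from the last cell of $B_1$, and it then follows the right border. A route that starts downwards traverses $B_2$ in the same way. Both claims follow by induction. □

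Rows and columns are numbered $0,\dots,g-1$. After $k$ moves a route is in a cell $(k-l_k,l_k)$, where $l_{k+1}-l_k\in\{0,1\}$.

*Step 2. Tracks.* Let $\gamma=\lceil\sqrt\nu\rceil$ and $\mu=\lceil\nu/(\theta\gamma)\rceil$. Split the variables into $\theta\mu$ groups of size at most $\gamma$. Give each group its own prime between $2^\gamma$ and $B=2^{\gamma+1}$; there are enough such primes by the prime number theorem. We assign *type* 1 to $\mu$ of the groups and type 0 to the others.

Let $Q$ be the product of the primes of type 0. Let $n$ be the least power of two that is at least the product of the primes of type 1. Then
$$n\le 2^{\nu/\theta+O(\sqrt\nu)},\qquad Q\le2^{(\theta-1)\nu/\theta+O(\sqrt\nu)}. \tag{4}$$

A pair of integers $(q,j)$ *encodes* an assignment as follows. A group of type $\alpha$ with prime $\pi$ takes its values from the lowest bits of $(q-\alpha j)\bmod\pi$. Every assignment is encoded by a pair with $0\le j<n$ and with $q$ in any prescribed set of $Q$ consecutive integers. To see this, apply the Chinese remainder theorem first to choose $q$ and then to choose $j$. Moreover, if $i\equiv\alpha\pmod\pi$, then the values of the group can be read from the single number $q-ij$.

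Put
$$L=(2g-1)(B+1)-1,\qquad Y=2g,\qquad V=Y(Q+Ln).$$
Divide the indices $0,\dots,L$ into consecutive *stages* $k=0,\dots,2g-2$. A stage consists of $B$ *reading* indices followed by one *moving* index. Write $x\in\{0,\dots,V-1\}$ as $x=Yq+\rho$ with $0\le\rho<Y$. At a moving index, $x$ is *open* if $\rho\ne Y-1$. At a reading index $i$ of stage $k$, it is open if both of the following hold.

- We have $\rho=2l$, where $(k-l,l)$ is an unblocked cell of the board.
- If this cell carries a literal whose group has type $\alpha$ and prime $\pi$ with $i\equiv\alpha\pmod \pi$, then the literal is true according to the bits of $q\bmod\pi$.

A *$j$-track* is a sequence $x_0,\dots,x_L$ in which each $x_i$ is open at $i$ and $x_{i+1}-x_i+Yj\in\{0,1\}$. We call $j\in\{0,\dots,n-1\}$ *accepting* if a $j$-track exists.

**Lemma 3.** *$F$ is satisfiable if and only if some $j$ is accepting.*

**Proof.** Let $x_i=Yq_i+\rho_i$ be a $j$-track. Since $\rho_i\le Y-2$, no carry occurs. Hence $q_i=q_0-ij$ and $\rho_{i+1}-\rho_i\in\{0,1\}$. On the reading indices of stage $k$ the remainder is even, so it has a constant value $2l_k$. Also $l_{k+1}-l_k\in\{0,1\}$, so the cells $(k-l_k,l_k)$ form a route. The reading indices of a stage cover all residues modulo each prime. Therefore every literal on the route is true in the assignment encoded by $(q_0,j)$.

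Conversely, encode a satisfying assignment by $(q_0,j)$ with $Ln\le q_0<Ln+Q$, and take a route given by Lemma 2. Put $q_i=q_0-ij$. Use remainder $2l_k$ on the reading indices of stage $k$ and $l_k+l_{k+1}$ on its moving index, where $l_{2g-1}=l_{2g-2}$. This is a $j$-track. □

*Step 3. The objective.* Let $U=V+YLn$. For $x<V$, put $\varphi_i(x)=0$ if $x$ is open at $i$, and $\varphi_i(x)=4$ otherwise. For $V\le x\le U$ and $i\ge1$, put $\varphi_i(x)=0$. Finally, put $\varphi_0(x)=4$ for $V\le x<U$, and $\varphi_0(U)=2$.

Let $\psi(s)=1$ for $s<n$ and $\psi(n)=0$. Let $\beta(x)=x(x-1)$, which vanishes at 0 and 1 and is at least 2 at all other integers. For $s\in\{0,\dots,n\}$ and $x_0,\dots,x_L\in\{0,\dots,U\}$, define
$$E(j,s,x)=2\sum_{i=0}^{L-1}\beta(x_{i+1}-x_i+Yj)+4Y(s-j)(U-x_0)+\sum_{i=0}^L\varphi_i(x_i)+\psi(s). \tag{5}$$

**Lemma 4.** *Fix $j\in\{0,\dots,n-1\}$ and minimize $E$ over $x$ and $s\in\{j,\dots,n\}$. If $j$ is accepting, every minimizer has $s=j$. Otherwise every minimizer has $s=n$.*

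**Proof.** All terms of (5) are non-negative. The choice $s=n$, $x_i=U-iYj$ has value 2. Any solution with $x_0=U$ has value at least 2, with equality only if $s=n$.

Now let $x_0<U$. Then every term other than $\psi(s)$ is either zero or at least 4. A value of at most 2 therefore forces $s=j$, $x_0<V$, and $x_{i+1}-x_i+Yj\in\{0,1\}$ for all $i$. If $x_i<V$, then $x_i$ must be open, so $x_i\le V-2$ and $x_{i+1}<V$. By induction, $x$ is a $j$-track. Conversely, a $j$-track together with $s=j$ has value 1. □

When (5) is expanded, the two products of $j$ and $x_0$ cancel. Substituting $j=n-1-z_0$, we obtain
$$E=(\text{terms in one variable})-4Ysx_0-4\sum_{i=0}^{L-1}x_ix_{i+1}-4Yx_Lz_0. \tag{6}$$
So $E$ is a chain in the variables $s,x_0,\dots,x_L,z_0$, and all its functions $\eta$ are linear and increasing.

## 3. Lower bounds for rolling schedules

We want the $j$-th window to impose $s\ge j$ and $z_0=n-1-j$. Thus $z_0$ has to decrease while the end of the window advances. We achieve this with $O(n^2)$ additional periods if there is one price, and with $O(n\log n)$ additional periods if there are two.

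Both instances have periods $1=a_0<a_1<\dots<a_n$ with the following property.

> (P) For $0\le j<n$, a shortest path from $a_j$ to $a_j+W$ starts with the arc $(a_j,a_{j+1})$ if and only if $j$ is not accepting.

By (P) and Lemma 3, a rolling schedule begins with $a_0,\dots,a_n$ if and only if $F$ is unsatisfiable.

Throughout this section, $M\ge 8Y$ is an integer that exceeds twice the maximum of $|E|$ over the ranges of the variables. Running times refer to a random access machine with words of $O(\log T)$ bits.

### 3.1. One production price

Take $\theta=3$. The variables of the chain are, in this order, $y_0,\dots,y_n\in\{0,\dots,n\}$, then $x_0,\dots,x_L$, and then $z_0,\dots,z_{n-1}\in\{0,\dots,n+2\}$. The objective is
$$E(n-1-z_0,y_n,x)+M\sum_{i=0}^{n-1}\beta(y_{i+1}-y_i)+M\sum_{i=0}^{n-2}(z_{i+1}-z_i)^2 .$$
By (6) this is a chain with increasing functions $\eta$. The instance (3) is therefore realized by $p_t=0$ and $h_t=r_t-r_{t+1}$ for $t<T$.

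Let $a_j$ be the node with value $j$ in the layer of $y_j$. Let $b_j$ be the node with value $n-1-j$ in the layer of $z_j$. These layers have $n+1$ and $n+3$ nodes respectively, so both sequences advance by $n+2$ periods at a time. With $W=b_0-a_0$ we have $b_j=a_j+W$.

Apply Lemma 1 to the window from $a_j$ to $b_j$. The terms with coefficient $M$ that contain a free variable can all be made zero, so they vanish in every minimizer. This gives $z_0=n-1-j$, and it allows exactly the values $y_n\in\{j,\dots,n\}$. If $j$ is accepting, then $y_n=j$ by Lemma 4, which forces $y_{j+1}=j$. Otherwise $y_n=n$, which forces $y_{j+1}=j+1$. This proves (P).

**Theorem 5.** *Let $0<\varepsilon\le\frac12$. Suppose that a rolling schedule can be computed in $O(T^{3/2-\varepsilon})$ time for instances with $p_t=0$ and polynomially bounded integer data. Then formula satisfiability can be decided in $2^{(1-2\varepsilon/3)\nu+O(\sqrt\nu)}m^{O(1)}$ time.*

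**Proof.** By (4),
$$T=(n+1)^2+(L+1)(U+1)+n(n+3)\le2^{2\nu/3+O(\sqrt\nu)}m^3 .$$
Since $n,L,U,Y\le T$, we can take $M$, $G$ and $A$ polynomial in $T$. Once the board and the primes are available, the data of each period take $(\nu+\log m)^{O(1)}$ time to compute. By (P), one rolling schedule decides whether $F$ is satisfiable. □

### 3.2. Two production prices

Take $\theta=2$ and write $n=2^\lambda$. We treat the two ends of the window separately.

*The end of the window.* On $\{0,\dots,n-1\}$ define
$$\sigma(z)=\lfloor z/2\rfloor+\tfrac n2\,[z\text{ even}],$$
where the bracket is 1 if the condition holds and 0 otherwise. This map removes the lowest bit of $z$, complements it, and makes it the highest bit. Hence $\sigma^\lambda(z)=n-1-z$. Furthermore,
$$2\sigma(z)+1=z+(n+1)[z\text{ even}]. \tag{7}$$

The variables of the chain are $s,x_0,\dots,x_L$, then $z_0,\dots,z_\lambda\in\{0,\dots,n-1\}$, and finally $\zeta\in\{0,\dots,2n-2\}$. The objective is
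$$\Phi=E(n-1-z_0,s,x)+M\sum_{i=0}^{\lambda-1}\big(z_{i+1}-\sigma(z_i)\big)^2+M(\zeta-2z_\lambda)^2. \tag{8}$$
If $\zeta=2j$, then every minimizer has $z_\lambda=j$ and $z_0=n-1-j$, as required.

Put $p=M(n+1)$. By (7), in the layers of $z_0,\dots,z_{\lambda-1}$ we may take
$$\eta(z)=Mz+p\,[z\text{ even}].$$
This corresponds to a discount of $p$ in every second period. In all other layers $\eta$ is linear and increasing. In layer 0 it is $\kappa s$, where $\kappa=4Y$. Note that $p\ge2\kappa(n+1)$.

*The start of the window.* Build the instance (3). We call the nodes $o_0,\dots,o_n$ of layer 0 *offers*. Directly before $o_s$, insert a new period $a_s$ with
$$D_{a_s}=s-\tfrac12,\qquad r_{a_s}=r_{o_s}+p,\qquad f_{a_s}=0 .$$
Replace the set-up cost $f^\circ_{o_s}$ given by (3) with
$$f_{o_s}=(p/2+\kappa s)A+e_s,\qquad e_s=w_0(s)-ps-\kappa s^2/2 .$$
The numbers $e_s$ do not depend on $A$, so we may also require $A>\kappa nU+pn+\max_s|e_s|$. Since $p/2-\kappa s\ge1$, it follows that
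$$\kappa s(A+U)<f_{o_s}<p(A-n),\qquad 0\le s\le n. \tag{9}$$

**Lemma 6.** *Let $b$ be a node in a layer $i\ge1$. Every shortest path from $a_j$ to $b$ consists of $a_j,a_{j+1},\dots,a_s,o_s$ for some $s\ge j$, followed by a regular path. It minimizes $\Phi$ over $s\in\{j,\dots,n\}$ and the variables of the layers $1,\dots,i-1$.*

**Proof.** Let $u$ be the last node of the path among $a_0,o_0,\dots,a_n,o_n$, and let $v$ be its successor. Then $D_v\ge A$. If $u=a_s$, inserting $o_s$ saves $p(D_v-s)-f_{o_s}$ by (1), which is positive by (9). So $u=o_s$ for some $s$.

Consider the paths from $o_s$ to $b$ that leave layer 0 at once. Their lengths all differ from those in Lemma 1 by the same amount $f_{o_s}-f^\circ_{o_s}$. Hence our path is regular from $o_s$ on, and $D_v\le A+U$.

Suppose that the path contains an earlier offer, and let $o_{s'}$ be the last such offer. If its successor is some $a_k$, then $r_{a_k}-r_{o_{s'}}\ge p-\kappa n>0$, and deleting $a_k$ shortens the path by (1). If its successor is $o_s$, then deleting $o_s$ saves
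$$f_{o_s}-\kappa(s-s')(D_v-s),$$
which is positive by (9). So $o_s$ is the only offer on the path.

The periods $a_k$ have zero set-up cost and strictly decreasing $r$. By (1), the path therefore contains all of $a_j,\dots,a_s$.

Finally, the path $a_0,\dots,a_s,o_s$ has length $\tau_s=(p-2A)(s+\frac12)-\kappa s^2/2$, and
$$\tau_s+f_{o_s}-f^\circ_{o_s}=pA/2+p/2-A^2-A$$
does not depend on $s$. Since $\Pi(o_s)=0$, Lemma 1 shows that the length of a path of the stated form equals $\Phi$ plus an amount that does not depend on the variables being chosen. □

Period $a_j$ has number $2j+1$. Let $b_j$ be the node with value $2j$ in the last layer, and put $W=b_0-1$. Then $b_j=a_j+W$. By Lemmas 4 and 6, a shortest path from $a_j$ to $b_j$ starts with $(a_j,o_j)$ if $j$ is accepting, and with $(a_j,a_{j+1})$ otherwise. This proves (P).

**Theorem 7.** *Let $0<\varepsilon\le\frac12$. Suppose that a rolling schedule can be computed in $O(T^{2-\varepsilon})$ time for instances with polynomially bounded integer data in which $p_t$ takes only two values. Then formula satisfiability can be decided in $2^{(1-\varepsilon/2)\nu+O(\sqrt\nu)}m^{O(1)}$ time.*

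**Proof.** Set $p_t=0$ for the offers and for the nodes with even value in the layers of $z_0,\dots,z_{\lambda-1}$. Set $p_t=p$ in all other periods. Then $r_t-p_t=-2A-\kappa s$ at both $a_s$ and $o_s$. At a node $(i,x)$ with $i\ge1$ we have
$$r_t-p_t=-2(i+1)A-\kappa_ix-p$$
for some $\kappa_i>0$ with $\kappa_iU_i\le G$.

So $r_t-p_t$ is non-increasing. The holding costs $h_t=(r_t-p_t)-(r_{t+1}-p_{t+1})$ are therefore non-negative, and they reproduce $r$ up to an additive constant. The new set-up costs are non-negative by (9). Doubling all demands and set-up costs makes the data integral without changing the shortest paths.

By (4),
$$T=(L+1)(U+1)+O(n\log n)\le2^{\nu/2+O(\sqrt\nu)}m^3 .$$
The remaining estimates are as in Theorem 5, and (P) completes the proof. □

Since $W\le T$, the hypothesis also excludes a running time of $O(TW^{1-\varepsilon})$ for two prices, and of $O(TW^{1/2-\varepsilon})$ for one price.

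### 3.3. Matrix searching algorithms

A network is *Monge* for an ordering of the periods if
$$c(u,v)+c(u',v')\le c(u,v')+c(u',v)$$
whenever $u$ precedes $u'$ in the ordering and $\max\{u,u'\}<v<v'$. By (2), the network of an ELS instance is Monge when the periods are ordered by non-increasing $r_t$. Without speculative motives this is the natural order. This property underlies the methods of Aggarwal and Park [3] and Klawe [12], with which [17] compares the geometric techniques.

By a *matrix searching algorithm* we mean an algorithm that receives $T$, $W$ and an ordering, and accesses the network only by evaluating arc lengths. For every network that is Monge for the ordering, it must return a rolling schedule with probability at least $2/3$.

**Theorem 8.** *In the worst case, a matrix searching algorithm needs $\Omega(T^2)$ evaluations. If the ordering is the natural one, it needs $\Omega(T^{3/2})$ evaluations.*

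**Proof.** Let $n\ge2$, and use (5) with $L=Y=1$ and $\varphi_0=\varphi_1=0$. For the natural ordering, take $U=2n^2$ and the construction of Section 3.1, so that $T=\Theta(n^2)$.

For the general case, take $U=2n$ and the construction of Section 3.2, before doubling. Omit $z_1,\dots,z_\lambda$, and replace the terms with coefficient $M$ in (8) by
$$M\big(\zeta-2(n-1-z_0)\big)^2 .$$
Lemmas 1 and 6 still apply, and $T=\Theta(n)$. Order the periods by non-increasing $r_t$.

In both networks, the minimum of $E$ in window $j$ is 0, and it is attained only with $s=n$. So every rolling schedule begins with $a_0,\dots,a_n$.

Choose $0\le j<n$ and $n\le\xi<U$. Shorten the arc from the node $x_0=\xi$ to the node $x_1=\xi-j$ by 2. By (2), every Monge inequality containing this arc had slack at least 4, so the network remains Monge.

In window $j$, the solution $s=j$, $x_0=\xi$, $x_1=\xi-j$ had value 1, and it now beats the former optimum. Hence every shortest path for this window uses the shortened arc. Its part up to the node $x_0=\xi$ is a shortest path of the original network. Therefore $s$ minimizes $4(s-j)(U-\xi)+\psi(s)$ over $s\ge j$, which gives $s=j$. Consequently, no rolling schedule of the modified network begins with $a_0,\dots,a_n$.

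The algorithm behaves identically on the two networks until it evaluates the shortened arc. On the original network it must therefore evaluate that arc with probability at least $1/3$. There are $n(U-n)$ such arcs, which gives both bounds. □

## 4. An algorithm for instances without speculative motives

We now show that the exponent $3/2$ is attained when $r_t$ is non-increasing. The algorithm handles every window $[a,a+W]$, and it does so before reading period $a+W$.

Let $K$ be a power of two with $K=\Theta(\sqrt{W\log W})$. We assume $2\le K\le W/4$. Otherwise $W$ is bounded and the windows can be solved separately.

We use the following results of [17, Lemmas 2 and 3, Theorems 9 and 10]. If lines are added in order of non-increasing slope and their minimum is evaluated at increasing arguments, then each operation takes constant amortized time. In particular, the forward recursion runs on-line in linear time. The backward recursion also takes linear time. We resolve ties in favour of the earliest line.

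### 4.1. Structural properties

A shortest path is *lean* if it has as few arcs as possible. Let $N(a,b)$ be the number of arcs of a lean path from $a$ to $b$, with $N(a,a)=0$. Subpaths of lean paths are lean.

An interval $[u,w]$ is *splittable* if (1) is positive for some $v$ with $u<v<w$. Any interval containing a splittable interval is splittable, so no arc of a shortest path spans a splittable interval. On the other hand, three consecutive nodes of a lean path span a splittable interval. Hence an interval that is not splittable contains at most two nodes of any lean path.

Part (a) of the next lemma is a standard exchange property (cf. [4,20]).

**Lemma 9.** *(a) $N(a,b)$ is non-increasing in $a$ and non-decreasing in $b$.*

*(b) Let $a\le a'\le b\le b'$. If $[a,a']$ is not splittable, then $N(a,b)\le N(a',b)+2$. If $[b,b']$ is not splittable, then $N(a,b')\le N(a,b)+2$.*

**Proof.** (a) Consider two nested horizons with one end in common. Let $u_0,\dots,u_k$ be lean for the larger one and $v_0,\dots,v_l$ for the smaller one, and suppose $l>k$. Put $e=0$ if the paths end in the same node, and $e=l-k$ if they start in the same node. Then $u_0\le v_e$ and $u_k\ge v_{k+e}$, so for some $i<k$,
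$$u_i\le v_{i+e}<v_{i+e+1}\le u_{i+1}.$$
Exchange the heads of these two arcs. We obtain paths for the same two horizons, and by (2) their total length has not increased. So both are shortest. The one for the smaller horizon has $k$ arcs, a contradiction.

(b) A lean path from $a$ to $b$ has at most two nodes before $a'$. Its first node $v\ge a'$ satisfies $N(v,b)\le N(a',b)$ by (a). The second claim is symmetric. □

A *cut* is a splittable interval $[u,u+K]$. All cuts can be detected in $O(K)$ time per period.

### 4.2. Windows that contain a cut

If a window contains the cut $[u,u+K]$, then every shortest path for the window visits a node $v$ with $u<v<u+K$. For each such $v$ we run the backward recursion towards $v$, and we run the forward recursion from $v$ as new periods arrive. Each window containing the cut is then solved by minimizing over $v$. In total this costs $O(KW)$ per cut used.

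We keep a cut until it leaves the window. Whenever no cut is in use, we adopt the rightmost cut of the current window, if there is one. If a cut is adopted in the window starting at $a$, then the next adopted cut ends beyond $a+W$. That cut is kept at least until the window starts beyond $a+W-K$. Hence $O(T/W)$ cuts are adopted, at a total cost of $O(TK)$.

### 4.3. Windows without a cut

The remaining windows are handled in batches. A *batch* consists of consecutive windows $[a+i,b+i]$ without a cut, where $b=a+W$ and $0\le i\le I\le K$. It is closed early only if a cut appears or the data end. So there are $O(T/K)$ batches.

**Lemma 10.** *A batch can be solved on-line in $O(W\log K)$ time.*

**Proof.** Put $\delta(t)=N(a,t)$. By Lemma 9, $\delta$ is non-decreasing. It follows that $\delta(t)=1+\delta(u)$, where $u$ is the smallest optimal predecessor of $t$. Thus $\delta$ increases in steps of at most one, and the forward recursion computes it. As the first window has no cut, $\delta(b)=O(W/K)$.

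Let $v_0,\dots,v_k$ be a lean path for a window of the batch. Lemma 9 gives
$$j\le\delta(v_j)\le j+2,\qquad \delta(b)\le\delta(b+i)\le\delta(b)+2 .$$
Hence $|k-\delta(b)|\le2$. We treat these at most five positive values of $k$ separately, and report the best result for each window.

*A layered network.* Fix $k$. A *walk* is a non-decreasing sequence $v_0,\dots,v_k$ with
$$v_j\in\Lambda_j=\{t\ge a:|\delta(t)-j|\le4\}.$$
The layers $\Lambda_j$ are intervals of total size $O(W)$. A repeated node is charged a very large constant, which is handled symbolically. The lean paths above are walks, so the best walk over all $k$ is a shortest path.

For $0\le s\le K$ there is a walk from $a+s$ to $b+i$. Indeed, for $0<j<k$ we can take the first node of $[a+s,b+i]$ whose $\delta$-value is closest to $j$.

The componentwise minimum and maximum of two walks are walks. By (2), their total length is at most that of the original two. Hence there is a componentwise least shortest walk $P(s,i)$ from $a+s$ to $b+i$, and it is non-decreasing in $s$ and in $i$. At time $i$ we need $P(i,i)$.

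*The runs.* For each $s$, a *run* computes $P(s,i)$ at the times $i$ when it is active. Runs 0 and $K$ are always active, and perform the forward recursion on the whole layered network.

For $0<s<K$, let $e$ be the largest power of two dividing $s$. Run $s$ is active for $s-e<i\le s$, and it uses the bounds
$$P(s-e,s-e)\le P(s,i)\le P(s+e,i).$$
The lower bound was computed earlier. Run $s+e$ is active at time $i$, and $s+e$ is divisible by a larger power of two. So the upper bound is available if runs 0 and $K$ are processed first, and the others in order of decreasing $e$.

Run $s$ labels the nodes between its bounds, layer by layer. The label of $v$ is the least length of a partial walk from $a+s$ to $v$ that respects the lower bound. We also store the smallest optimal predecessor. Unreachable nodes are ignored.

Let $R$ be such an optimal partial walk, and let $H$ be the corresponding initial part of the upper bound. The maximum of $R$ and $H$ has the same ends as $H$, so it is not shorter than $H$. Therefore the minimum of $R$ and $H$ is again optimal for $v$. It follows that labels and predecessors can be computed from the nodes between the bounds. They remain valid when the upper bound moves to the right.

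Thus a run labels each node of a layer at most once. Within a layer, lines are added and evaluated in monotone order, so a label takes constant amortized time. Repeating the node is one further candidate, which is compared directly. Following the predecessors yields $P(s,i)$ in $O(k)$ time.

*Running time.* Let $S(s)$ be the sum of the components of $P(s,\min\{s,I\})$. It is non-decreasing in $s$, and $S(K)-S(0)=O(W)$. Runs 0 and $K$ take $O(W+Kk)$ time. Any other run $s$ takes
$$O\big(S(s+e)-S(s-e)+ek\big)$$
time. For fixed $e$ these bounds telescope to $O(W+Kk)=O(W)$, and there are $\log_2K$ values of $e$. □

One backward recursion solves all windows that are truncated at $T+1$. The total time is therefore $O(TK+(T/K)W\log K)$, which gives the following result.

**Theorem 11.** *Suppose that there are no speculative motives and $2\le W\le T$. The optimal cost and an optimal first lot of every window can be computed deterministically and on-line in $O(T\sqrt{W\log W})$ arithmetic operations and comparisons. The same bound holds for a rolling schedule.*

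## 5. Summary and concluding remarks

The recursions of [17] share work between horizons that have one end in common. We have determined how much can be shared when both ends move. Under the formula satisfiability hypothesis, the exponent of the rolling horizon problem is $3/2$ with one production price and $2$ with two prices. For matrix searching, the lower bounds $\Omega(T^{3/2})$ for the natural ordering and $\Omega(T^2)$ for general orderings hold unconditionally.

The geometric techniques use the slopes and intercepts of lines, so Theorem 8 does not cover them. For these techniques our bounds rest on the hypothesis. Our instances also have long windows and non-stationary set-up and holding costs. Whether the same exponents hold when these costs are stationary remains open.
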